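# Computable posteriors can force nearly linear regret

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a statistician give up by using only priors whose posteriors can be computed? We study this question under logarithmic loss, for i.i.d. data whose density with respect to a computable reference measure of full support is bounded above and away from zero. Any prior with computable posteriors is matched by a computable tail-free prior, up to logarithmic terms and factors and its own regret at the reference measure (assumed at most linear). For a finite model of computable distributions containing the reference measure, we determine exactly which computable unbounded regret rates can be attained. The answer is given by the Kolmogorov complexity of a single real number, a sum of Kullback–Leibler divergences. In particular, there are two computable distributions on which a computable prediction rule has bounded regret, while every prior with computable posteriors has worst-case regret that eventually exceeds any computable sublinear function.

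## 1 Introduction

Complete class theorems, beginning with Wald (1950), justify Bayesian methods by showing that little or nothing is lost in restricting attention to them. These theorems do not ask whether the resulting procedure can be carried out. Ackerman, Freer, and Roy (2019) showed that a computable prior can have a noncomputable posterior. Freer and Roy (2010) then asked how to construct models whose posteriors are guaranteed to be computable. They proved that, for an exchangeable sequence, the posteriors are computable precisely when the predictive distributions are.

These results concern a given prior. Someone who finds that a posterior is not computable can always try another prior, perhaps a nonparametric one that puts no mass on the original model. Is there always a good prior whose posteriors are computable?

We measure a prior $\pi$ by its regret on $N$ observations from $P$,

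$$R_N(P,\pi)=\mathrm{KL}\Big(P^N\,\Big\|\,\int \nu^N\,\pi(d\nu)\Big),$$

which is the expected excess logarithmic loss of its predictions. Observations are infinite binary sequences. Throughout, $P$ has a density bounded above and away from zero with respect to a computable measure $\lambda$ of full support. No such condition is placed on the distributions charged by the prior. We prove three results.

First, one classical construction is nearly as good as any. Tail-free priors, such as Pólya trees, treat successive blocks of digits independently, and so their posteriors are easy to compute. If $\pi$ has computable posteriors and $R_N(\lambda,\pi)=O(N)$, then a single computable tail-free prior $\tau$ satisfies

$$R_N(P,\tau)\le c\log N\,\big(R_N(P,\pi)+R_N(\lambda,\pi)+\log N\big)$$

for all $N\ge2$ and all $P$ within given density bounds (Theorem 1).

Second, for finite models the cost can be found up to constant factors. Consider a finite set of computable distributions that contains $\lambda$, and let $D$ be the sum of their divergences from $\lambda$. For a computable, nondecreasing, unbounded $g$, some prior with computable posteriors has regret $O(g(N))$ on the model if and only if the first $n$ binary digits of $D$ can be described, given $n$, in $\log_2 g(2^n)+O(1)$ bits (Theorem 2).

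Third, the cost can be nearly linear. We give two computable distributions, one of them uniform, on which a simple computable rule has regret below 5 for all $N$. For every prior with computable posteriors, the larger of the two regrets eventually exceeds any given computable $o(N)$ function (Theorem 3 and Corollary 2). Thus computable Bayesian prediction rules do not form a complete class among computable prediction rules, even approximately.

The three results have a common source, developed in Section 3. A program that predicts the leading digits of future observations reads only finitely many digits of past ones. Because conditional independence is symmetric, the prior then cannot use those leading digits to learn about much later ones. It must learn the same parameter again at each new scale.

## 2 Priors, posteriors, and regret

### 2.1 Basic notions

Let $S=\{0,1\}^\infty$. We write $x_{|t}$ for the first $t$ digits of $x$, and apply this notation to tuples componentwise. For a distribution $P$ on $S$, we write $P_{|t}$ for the law of the first $t$ digits and $P(u)$ for the probability of the prefix $u$. When $v$ extends $u$, we put $P(v\mid u)=P(v)/P(u)$. The distribution $P$ is computable when $P(u)$ is a computable real, uniformly in $u$. Logarithms are natural unless a base is shown.

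For distributions $p,q$ on a finite set, the affinity and the Hellinger distance are defined by $A(p,q)=\sum\sqrt{pq}$ and $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2=2-2A(p,q)$. We use the inequalities

$$H^2(p,q)\le-2\log A(p,q)\le \mathrm{KL}(p\|q), \tag{1}$$

$$\mathrm{KL}(p\|q)\le 4b\,H^2(p,q)\quad\text{when } p\le bq. \tag{2}$$

The second holds because $\mathrm{KL}(p\|q)\le\sum(p-q)^2/q\le(1+\sqrt b)^2H^2(p,q)$. We also use the chain rule for $\mathrm{KL}$, and the fact that a divergence on $S^N$ is the increasing limit of the divergences between the laws of the first $t$ digits.

**Definition 1 (Regret).** A *prediction rule* $q$ maps each finite tuple $x_{1:k}$ of observations measurably to a distribution $q(\cdot\mid x_{1:k})$ on $S$. Its *regret* at $P$ is

$$R_N(P,q)=\sum_{k=0}^{N-1}\mathbf E\,\mathrm{KL}\big(P\,\|\,q(\cdot\mid X_{1:k})\big),$$

where the $X_i$ are i.i.d. with law $P$. A *prior* $\pi$ is a distribution on distributions on $S$. It determines an exchangeable law $m$ with marginals $m_N=\int\nu^N\pi(d\nu)$, and its regret is $R_N(P,\pi)=\mathrm{KL}(P^N\|m_N)$.

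By the chain rule, the regret of a prior is that of its predictive distributions. Regret is nondecreasing in $N$.

Fix a computable distribution $\lambda$ with $\lambda(u)>0$ for every string $u$, fix an integer $B\ge2$, and let

$$\mathcal D=\{P:\ \lambda/B\le P\le B\lambda\}.$$

An *order* is a computable, nondecreasing, unbounded function from the positive integers to the positive integers.

### 2.2 Computable posteriors

We use the notion of Freer and Roy (2010).

**Definition 2 (Computable posteriors).** A prior $\pi$ *has computable posteriors* when there is a program that, given $k\ge0$ and the digits of $x_{1:k}$, outputs a representation of $\mathbf P[\nu\mid X_{1:k}=x_{1:k}]$ in the weak topology, for $m_k$-almost all $x_{1:k}$.

The case $k=0$ says that $\pi$ itself is computable. By Theorem 4 of Freer and Roy (2010), with $S$ embedded in $\mathbb R$ as the Cantor set, it is equivalent to require that the predictive distributions be computable in the same sense. Our results therefore apply to all computable exchangeable prediction rules.

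A representation of a measure allows one to integrate bounded computable functions. Hence, for a tuple $a=(a_1,\dots,a_n)$ of strings of length $t$, the probability

$$\varphi_a(x_{1:k})=m\big(X_{k+1:k+n\,|t}=a\ \big|\ X_{1:k}=x_{1:k}\big)=\mathbf E\Big[\prod_{i}\nu(a_i)\,\Big|\,X_{1:k}=x_{1:k}\Big] \tag{3}$$

is computable from $a$ and $x_{1:k}$, for $m_k$-almost all $x_{1:k}$. This is the only consequence of Definition 2 that we use. It also holds for priors on distributions on $[0,1]$, with digits taken from binary expansions, provided that $m_1$ gives no mass to the dyadic rationals.

### 2.3 Tail-free priors

A *schedule* is a sequence of integers $0=t_0<t_1<\cdots$. Its $j$th *block* consists of the digits in positions $t_{j-1}+1,\dots,t_j$. A *kernel* for block $j$ assigns to each string $u$ of length $t_{j-1}$ a strictly positive distribution on the extensions of $u$ of length $t_j$. Each $Q\in\mathcal D$ determines such a kernel, which we denote by the same letter. For $P\in\mathcal D$ and a kernel $Q$, put

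$$d_j(P,Q)=\sum_{|u|=t_{j-1}}P(u)\,\mathrm{KL}\big(P(\cdot\mid u)\,\|\,Q(\cdot\mid u)\big).$$

For $P,Q\in\mathcal D$, the chain rule gives $\sum_{j\le J}d_j(P,Q)=\mathrm{KL}(P_{|t_J}\|Q_{|t_J})$.

**Definition 3 (Tail-free prior; Freedman 1963, Fabius 1964).** Given a schedule and distributions $\rho_j$ on kernels for block $j$, draw $Q_j\sim\rho_j$ independently. Let $\nu$ be the distribution on $S$ whose kernel for block $j$ is $Q_j$. The law $\tau$ of $\nu$ is a *tail-free prior*. It is a *computable tail-free prior* when the schedule is computable and the $\rho_j$ are uniformly computable.

**Lemma 1.** *A computable tail-free prior has computable posteriors. For any tail-free prior $\tau$ and any $P\in\mathcal D$,*

$$R_N(P,\tau)\le\sum_{j\ge1}-\log\int e^{-Nd_j(P,Q)}\rho_j(dQ). \tag{4}$$

*Proof.* Let $L_j(Q)=\prod_{i\le N}Q(X_{i|t_j}\mid X_{i|t_{j-1}})$. The likelihood of the first $t_J$ digits of the data is $\prod_{j\le J}L_j(Q_j)$. The posterior is therefore tail-free, with $\rho_j$ reweighted by $L_j$. Each $L_j$ is a positive polynomial in the entries of $Q$, determined by finitely many digits of the data. So the reweighted distributions are uniformly computable, and hence so is the posterior of $\nu$.

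The same factorization gives

$$R_N(P,\tau)=\sum_j-\mathbf E\log\int\frac{L_j(Q)}{L_j(P)}\,\rho_j(dQ).$$

The map $Z\mapsto\log\int e^{Z(Q)}\rho_j(dQ)$ is convex, and $\mathbf E\log(L_j(Q)/L_j(P))=-Nd_j(P,Q)$. Jensen's inequality gives (4). $\square$

## 3 Computable posteriors decouple distant digits

In this section, $\pi$ has computable posteriors and $R_N(\lambda,\pi)<\infty$ for all $N$. Then $\lambda^N\ll m_N$, and so every tuple of prefixes has positive probability under $m$.

Below, $u$ and $v$ denote tuples of prefixes of $X_{1:k}$, and $a$ denotes a tuple of prefixes of the observations that follow. Expressions such as $m(v\mid u,a)$ denote the corresponding conditional probabilities. The first lemma says that, once enough digits of $X_{1:k}$ are known, the leading digits of other observations are of almost no help in predicting the rest.

**Lemma 2 (Decoupling).** *Given $s\ge0$, $n\ge1$, and a rational $\gamma>0$, one can compute $s'>s$ with the following property. For each $1\le k\le n$ there is a set $G$ of $k$-tuples of strings of length $s'$, with $\lambda^k(G)\ge1-\gamma$, such that*

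$$m(v\mid u,a)\le(1+\gamma)\,m(v\mid u) \tag{5}$$

*whenever $u\in G$, the tuple $v$ extends $u$, and $a$ consists of at most $n$ strings of length $s$.*

*Proof.* Fix $k$, and suppose first that $a$ has exactly $n$ entries. The set $\{\varphi_a=0\}\times\{X_{k+1:k+n\,|s}=a\}$ is null for $m_{k+n}$, and hence for $\lambda^{k+n}$. Thus $\varphi_a>0$ holds $\lambda^k$-almost everywhere.

Consider the procedure that, on input $x\in S^k$, computes the finitely many numbers $\varphi_a(x)$ until it has found rationals $l_a>0$ with

$$l_a\le\varphi_a(x)\le(1+\gamma)l_a\quad\text{for all } a. \tag{6}$$

It halts for $\lambda^k$-almost all $x$. Let $G(s')$ be the set of $k$-tuples of strings of length $s'$ on which it halts within $s'$ steps without asking for further digits. The numbers $\lambda^k(G(s'))$ are computable and increase to 1. We can therefore search for an $s'>s$ at which they exceed $1-\gamma$ for every $k\le n$. Put $G=G(s')$.

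If $u\in G$, the procedure returns the same rationals on every input extending $u$. So (6) holds for $m_k$-almost all such inputs. Averaging over the inputs that extend $v$, and over those that extend $u$, gives

$$m(a\mid v)\le(1+\gamma)l_a\le(1+\gamma)\,m(a\mid u).$$

Summing over the last entries of $a$ extends the outer inequality to shorter tuples. Finally, $m(v\mid u,a)=m(v\mid u)\,m(a\mid v)/m(a\mid u)$. $\square$

We next turn (5) into a statement about regret. For each block we construct a finite experiment, in which data have law $p^P$, together with a guess $q$ at this law that does not depend on $P$. The experiment separates distributions that differ on that block, and the errors of the guesses are controlled by the regret of $\pi$.

**Proposition 1.** *Let $\alpha$ be an order and let $\beta=1/(16B^6)$. There is a computable schedule with the following property. For all $j\ge1$ and $N\ge B$, there are strictly positive distributions $q_{j,N}$ and $p^P_{j,N}$, for $P\in\mathcal D$, on a common finite set. The first is computable from $j,N$, and the second from $j,N,P_{|t_j}$. Writing $r_{j,N}(P)=\mathrm{KL}(p^P_{j,N}\|q_{j,N})$, we have, for all $P,Q\in\mathcal D$:*

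*(a) $A(p^P_{j,N},p^Q_{j,N})\le\exp(-\beta N\,d_j(P,Q))$;*

*(b) $r_{j,N}(P)\le R_N(P,\pi)$ for $j\le\alpha(N)$;*

*(c) $\sum_{j>\alpha(N)}r_{j,N}(P)\le4R_N(P,\pi)+3$.*

Two things stand between Lemma 2 and this statement. The first $s$ digits of $X_{1:k}$ may themselves reveal $P$, and so may the digits between $s$ and $s'$. We remove the first source of information by thinning the sample. We make the second small by averaging over many disjoint choices of the interval $(s,s']$.

*Proof.* **The schedule.** For $j\ge2$, let $n_j$ be the least $n$ with $\alpha(n)\ge j$, so that $j>\alpha(N)$ implies $N<n_j$. Put

$$\ell_j=2^jn_jB,\qquad \gamma_j=\frac{2^{-j}B^{-2n_j}}{2n_j+j}.$$

Given $t_{j-2}$, let $s_0=t_{j-2}$. For $i=1,\dots,\ell_j$, obtain $s_i$ from $s_{i-1}$ by Lemma 2 with parameters $n_j,\gamma_j$. Set $t_{j-1}=s_{\ell_j}$. This defines a computable schedule. The points $s_i$ depend on $j$ and subdivide block $j-1$.

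**The experiments.** Let $k=\lfloor N/B\rfloor$, so that $k\ge N/(2B)$. Let $P^{[s]}$ be the distribution that draws the first $s$ digits from $\lambda$ and the others from $P$ conditioned on them. Then

$$B^{-2}\lambda\le P^{[s]}\le B^2\lambda,\qquad P/B\le P^{[s]}\le BP. \tag{7}$$

If $j\le\alpha(N)$, let $p^P_{j,N}=(P_{|t_j})^k$ and $q_{j,N}=(m_k)_{|t_j}$. Then (b) is immediate.

If $j>\alpha(N)$, both distributions are on pairs $(i,v)$, where $i$ is uniform on $\{1,\dots,\ell_j\}$ and $v$ is a $k$-tuple of strings of length $t_j$. Write $s=s_{i-1}$, $s'=s_i$, and $u=v_{|s'}$. Under $p^P_{j,N}$, the entries of $v$ are i.i.d. from $P^{[s]}_{|t_j}$ given $i$. Under $q_{j,N}$, the tuple $u$ has law $(\lambda_{|s'})^k$, and $v$ then has law

$$q(v\mid u)=(1-2^{-j})\,m(v\mid u)+2^{-j}\lambda^k(v\mid u).$$

**Proof of (a).** Let $s\le t_{j-1}$. The kernels of $P^{[s]}$ and $Q^{[s]}$ for block $j$ are those of $P$ and $Q$. By the chain rule and (7),

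$$\mathrm{KL}\big(P^{[s]}_{|t_j}\,\|\,Q^{[s]}_{|t_j}\big)\ge d_j(P,Q)/B.$$

By (2) with $b=B^4$, the affinity of these two distributions is at most $1-d_j(P,Q)/(8B^5)$. Affinity is multiplicative over products, so that of their $k$-fold products is at most $\exp(-\beta Nd_j(P,Q))$. Taking $s=0$, or averaging over $i$, gives (a).

**Proof of (c).** Fix $j>\alpha(N)$. By the chain rule, $r_{j,N}(P)$ is the average over $i$ of

$$k\,\mathrm{KL}\big(P^{[s]}_{|s'}\,\|\,\lambda_{|s'}\big)+\mathbf E\,\mathrm{KL}\big(P^k(\cdot\mid U)\,\|\,q(\cdot\mid U)\big), \tag{8}$$

where $U\sim(P^{[s]}_{|s'})^k$, and the conditional distributions are on extensions of length $t_j$.

By the chain rule and (7), the first term of (8) is at most

$$kB\big(\mathrm{KL}(P_{|s'}\|\lambda_{|s'})-\mathrm{KL}(P_{|s}\|\lambda_{|s})\big).$$

These differences telescope in $i$, and $\mathrm{KL}(P\|\lambda)\le\log B$. So the first term averages to at most $N\log B/\ell_j\le2^{-j}$.

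For the second term, let $G$ be the set given by Lemma 2. The divergence inside the expectation never exceeds $2k\log B+j\log2\le2n_j+j$. By (7), the event $U\notin G$ has probability at most $B^{2k}\gamma_j$, and so it contributes at most $2^{-j}$. On the event $U\in G$, we use $q(v\mid u)\ge(1-2^{-j})m(v\mid u)$. The second term is therefore at most

$$3\cdot2^{-j}+\mathbf E\,\psi(Y'),\qquad Y'\sim(\lambda_{|s})^k,$$

where, for a $k$-tuple $y$ of strings of length $s$,

$$\psi(y)=\sum_{u\in G,\ u\text{ extends }y}P^k(u\mid y)\,\mathrm{KL}\big(P^k(\cdot\mid u)\,\|\,m(\cdot\mid u)\big)\ \ge0.$$

It remains to bound $\mathbf E\,\psi(Y')$. Let $\Lambda(t)=\mathrm{KL}\big((P^N)_{|t}\|(m_N)_{|t}\big)$. This is finite and nondecreasing in $t$, and it is at most $R_N(P,\pi)$. Let $Y\sim(P_{|s})^N$, and let

$$h(Y)=\mathrm{KL}\big(P^N(\cdot\mid Y)\,\|\,m(\cdot\mid Y)\big),$$

again on extensions of length $t_j$. Then $\mathbf E\,h(Y)=\Lambda(t_j)-\Lambda(s)$.

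Fix a value of $Y$ and any set $I$ of $k$ indices. In $h(Y)$, marginalize out the further digits of the observations outside $I$. Then apply the chain rule at length $s'$ and discard its first term. By exchangeability we may regard $I$ as $\{1,\dots,k\}$, and we obtain

$$h(Y)\ \ge\sum_{u\text{ extends }Y_I}P^k(u\mid Y_I)\,\mathrm{KL}\big(P^k(\cdot\mid u)\,\|\,m(\cdot\mid u,Y_{I^c})\big)\ \ge\ \psi(Y_I)-\gamma_j. \tag{9}$$

The last step drops the terms with $u\notin G$ and applies (5), which is available because $N<n_j$.

Now mark each index $e\le N$ independently with probability $\lambda(Y_e)/(B\,P(Y_e))\le1$. The number of marked indices is binomial with parameters $N$ and $1/B$, so it is at least $k=\lfloor N/B\rfloor$ with probability at least $1/2$. On this event, let $I$ consist of the first $k$ marked indices. Given the set of marked indices, $Y_I$ has law $(\lambda_{|s})^k$. Taking expectations in (9) gives

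$$\tfrac12\,\mathbf E\,\psi(Y')\le\mathbf E\,h(Y)+\gamma_j\le\Lambda(t_j)-\Lambda(t_{j-2})+2^{-j}.$$

Altogether,

$$r_{j,N}(P)\le2\big(\Lambda(t_j)-\Lambda(t_{j-2})\big)+6\cdot2^{-j}.$$

Summing over $j>\alpha(N)\ge1$ proves (c). $\square$

A single guess cannot be close to two well separated laws. By the triangle inequality for $H$, together with (1) and (a),

$$1-\exp\big(-\beta N\,d_j(P,\lambda)\big)\le r_{j,N}(P)+r_{j,N}(\lambda). \tag{10}$$

## 4 Tail-free priors are nearly complete

The guesses $q_{j,N}$ need not arise from priors on kernels. The next lemma converts them into such priors. It is a minimax form of an inequality of Haussler and Opper (1997).

**Lemma 3.** *Let $\mathcal K$ be a compact metric space, let $P\mapsto p^P$ be a continuous map from $\mathcal K$ to the strictly positive distributions on a finite set, and let $q$ be another such distribution. There is a distribution $\rho$ on $\mathcal K$ such that, for all $P\in\mathcal K$,*

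$$-\log\int A(p^P,p^Q)\,\rho(dQ)\le\mathrm{KL}(p^P\|q).$$

*Proof.* Let $F(P,\rho)$ be the left side minus the right side. It is jointly continuous, and convex in $\rho$. By the minimax theorem (Sion 1958), it suffices to show that $\int F(P,\mu)\,\mu(dP)\le0$ for every distribution $\mu$ on $\mathcal K$.

Put $f(z)=\int\sqrt{p^Q(z)}\,\mu(dQ)$. Then $\int A(p^P,p^Q)\mu(dQ)$ is the mean of $f/\sqrt{p^P}$ under $p^P$. Two applications of Jensen's inequality give

$$\int F(P,\mu)\,\mu(dP)\le\int\sum_zp^P(z)\log\frac{q(z)}{f(z)\sqrt{p^P(z)}}\,\mu(dP)\le\log\sum_zq(z)=0.\qquad\square$$

**Theorem 1.** *Suppose that $\pi$ has computable posteriors and that $R_N(\lambda,\pi)=O(N)$. There are a computable tail-free prior $\tau$ and a constant $c$ such that, for all $P\in\mathcal D$ and $N\ge2$,*

$$R_N(P,\tau)\le c\log N\,\big(R_N(P,\pi)+R_N(\lambda,\pi)+\log N\big).$$

*Proof.* Apply Proposition 1 with $\alpha(N)=1+\lfloor\log_2N\rfloor$. Let $M$ range over the powers of two that are at least $B$.

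**The prior.** The set $\mathcal K_j=\{P_{|t_j}:P\in\mathcal D\}$ is a polytope defined by computable inequalities, and the rational points of its relative interior are dense in it. By Lemma 3 and continuity, there is a distribution $\rho_{j,M}$, with rational weights on finitely many such points, for which

$$-\log\int A(p^P_{j,M},p^Q_{j,M})\,\rho_{j,M}(dQ)<r_{j,M}(P)+1\quad\text{for all }P\in\mathcal D. \tag{11}$$

Both sides are computable functions of $P_{|t_j}$. Since $\mathcal K_j$ is effectively compact, (11) can be verified in finite time whenever it holds. We can therefore find $\rho_{j,M}$ by search. Put

$$\varepsilon_{j,M}=\min\{1,r_{j,M}(\lambda)\},\qquad \sigma_j=\sum_M\frac{\varepsilon_{j,M}}{M^2}\le\frac13,$$

$$\rho_j=(1-\sigma_j)\,\delta_\lambda+\sum_M\frac{\varepsilon_{j,M}}{M^2}\,\rho_{j,M}.$$

Regarded as distributions on kernels, the $\rho_j$ define a computable tail-free prior $\tau$. By Proposition 1(c) and the hypothesis on $\lambda$,

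$$\sum_j\sigma_j\le\sum_M\frac{\alpha(M)+4R_M(\lambda,\pi)+3}{M^2}<\infty. \tag{12}$$

**One block.** Let $N\ge2B$, and choose $M$ with $M\le N<2M$. Fix $P$ and $j$, and let $T_j$ be the $j$th term of (4). Abbreviate

$$r=r_{j,M}(P),\quad \bar r=r_{j,M}(P)+r_{j,M}(\lambda),\quad\varepsilon=\varepsilon_{j,M},\quad z=\beta M\,d_j(P,\lambda).$$

Keeping only the atom of $\rho_j$ at $\lambda$ gives

$$T_j\le Nd_j(P,\lambda)+2\sigma_j\le 2z/\beta+2\sigma_j. \tag{13}$$

Alternatively, we may keep only the component $\rho_{j,M}$. By Proposition 1(a), we have $e^{-Nd_j(P,Q)}\ge A(p^P_{j,M},p^Q_{j,M})^{2/\beta}$. Jensen's inequality and (11) then give

$$T_j\le2\log M+\log(1/\varepsilon)+(2/\beta)(r+1). \tag{14}$$

If $\bar r\le1/2$, then (10) gives $z\le2\bar r$, and we use (13).

Suppose that $\bar r>1/2$. The Cauchy–Schwarz inequality gives $A(p^P,q)\le A(p^P,p^\lambda)+H(p^\lambda,q)$, where we omit the subscripts $j,M$. With (1) and Proposition 1(a), this yields

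$$e^{-r/2}\le e^{-z}+\sqrt\varepsilon.$$

(The inequality is trivial when $\varepsilon=1$.) So either $z\le r/2+\log2$, and we use (13), or $\log(1/\varepsilon)\le r+2\log2$, and we use (14).

In every case,

$$T_j\le c_1\big(\bar r+\min\{1,\bar r\}\log N\big)+2\sigma_j,$$

where $c_1$ depends only on $B$.

**Summation.** Write $\bar R=R_N(P,\pi)+R_N(\lambda,\pi)$. The terms $2\sigma_j$ have a finite sum by (12). Apart from these, Proposition 1(b) shows that the blocks $j\le\alpha(M)$ contribute at most $c_1\alpha(N)(\bar R+\log N)$. Proposition 1(c) shows that the others contribute at most $c_1(1+\log N)(4\bar R+6)$. This proves the theorem for $N\ge2B$.

For $N<2B$, the first inequality in (13) gives $R_N(P,\tau)\le2B\log B+2\sum_j\sigma_j$, which is absorbed into $c$. $\square$

For example, take any model contained in $\mathcal D$ that includes $\lambda$. The model may be nonparametric, and its other members need not be computable. If some prior with computable posteriors has worst-case regret $g(N)$ on it, where $\log N\le g(N)=O(N)$, then a computable tail-free prior has worst-case regret $O(g(N)\log N)$.

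## 5 Optimal regret for finite models

Let $\mathcal M\subseteq\mathcal D$ be a finite set of computable distributions that contains $\lambda$. Define

$$R_N(\pi)=\max_{P\in\mathcal M}R_N(P,\pi),\qquad D=\sum_{P\in\mathcal M}\mathrm{KL}(P\|\lambda),\qquad D(t)=\sum_{P\in\mathcal M}\mathrm{KL}(P_{|t}\|\lambda_{|t}).$$

The numbers $D(t)$ are uniformly computable and increase to $D$, but $D$ need not be computable. The uniform prior on $\mathcal M$ is computable and has regret at most $\log|\mathcal M|$. Any unbounded growth in the optimal regret below is therefore due to the requirement on the posteriors.

For a schedule $\mathbf t$, let $\Delta_j=D(t_j)-D(t_{j-1})=\sum_{P\in\mathcal M}d_j(P,\lambda)$, and put

$$\Phi_{\mathbf t}(N)=\sum_{j\ge1}\min\{1,N\Delta_j\}.$$

Roughly, $\Phi_{\mathbf t}(N)$ counts the blocks in which $N$ observations can detect a difference within the model.

**Proposition 2.** *There is a constant $c$, depending only on $B$ and $|\mathcal M|$, with the following properties.*

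*(a) For every computable schedule $\mathbf t$, some computable tail-free prior $\tau$ satisfies $R_N(\tau)\le c\,\Phi_{\mathbf t}(N)$ for all $N$.*

*(b) For every prior $\pi$ with computable posteriors and every order $\alpha$, some computable schedule $\mathbf t$ satisfies $\Phi_{\mathbf t}(N)\le c\,(R_N(\pi)+\alpha(N))$ for all large $N$.*

*Proof.* (a) Let $\rho_j$ be the law of the kernel of a uniformly chosen member of $\mathcal M$. For $P\in\mathcal M$, the $j$th term of (4) is at most

$$\min\Big\{\log|\mathcal M|,\ N\max_{Q\in\mathcal M}d_j(P,Q)\Big\}.$$

The kernels of $P$ and $Q$ have ratio at most $B^4$, and $P\le B^2Q$. So (1), (2), and the triangle inequality for $H$ give

$$d_j(P,Q)\le8B^6\big(d_j(P,\lambda)+d_j(Q,\lambda)\big)\le16B^6\Delta_j.$$

(b) If $R_N(\lambda,\pi)$ is infinite for some $N$, there is nothing to prove. Otherwise take the schedule of Proposition 1. Since $1-e^{-\beta x}\ge\frac\beta2\min\{1,x\}$ for $x\ge0$, inequality (10) gives

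$$\min\{1,N\Delta_j\}\le\frac2\beta\sum_{P\in\mathcal M}\big(r_{j,N}(P)+r_{j,N}(\lambda)\big).$$

Sum over $j>\alpha(N)$ using Proposition 1(c), and bound each remaining term by 1. $\square$

The problem is now one of approximating the real number $D$ from below in few large steps. Let $\mathrm C(i\mid n)$ be the plain Kolmogorov complexity of the integer $i$ given $n$, that is, the length of a shortest binary program that outputs $i$ on input $n$ (see Downey and Hirschfeldt 2010).

**Theorem 2.** *Let $\mathcal M\subseteq\mathcal D$ be a finite set of computable distributions containing $\lambda$, and let $g$ be an order. The following are equivalent.*

1. *Some prior $\pi$ with computable posteriors has $R_N(\pi)=O(g(N))$.*
2. *Some computable tail-free prior $\tau$ has $R_N(\tau)=O(g(N))$.*
3. *$\mathrm C(\lfloor2^nD\rfloor\mid n)\le\log_2g(2^n)+O(1)$.*

*Proof.* Lemma 1 shows that 2 implies 1.

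Assume 1. By Proposition 2(b) with $\alpha=g$, there is a computable schedule with $\Phi_{\mathbf t}(2^n)=O(g(2^n))$. Given $n$ and the integer $i=\lceil\Phi_{\mathbf t}(2^n)\rceil$, search for a $J$ with

$$\sum_{j\le J}\min\{1,2^n\Delta_j\}>i-1.$$

The remaining terms of the series sum to less than 1, so each of them equals $2^n\Delta_j$. Hence $0\le D-D(t_J)<2^{-n}$. An approximation of $D(t_J)$ and a constant number of further bits now determine $\lfloor2^nD\rfloor$. Since $i$ can be written in $\log_2g(2^n)+O(1)$ bits, 3 follows.

Assume 3. For a large enough integer $c_0$, the set

$$W_n=\{i:\ \mathrm C(i\mid n)\le\log_2g(2^n)+c_0\}$$

contains $\lfloor2^nD\rfloor$ for every $n$. These sets are uniformly computably enumerable, and $|W_n|=O(g(2^n))$. Let $O_n$ be the union of the open intervals $\big((i-1)2^{-n},(i+2)2^{-n}\big)$ over $i\in W_n$. Then $D\in O_n$.

For each $j\ge1$, only finitely many $n$ satisfy $g(2^n)<j$, and we can list them. Search for a $t_j>t_{j-1}$ such that $D(t_j)\in O_n$ for all of these $n$. The search succeeds because $D(t)\to D$ and membership in $O_n$ is semidecidable. This gives a computable schedule.

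Fix $n$. If $j>g(2^n)+1$, then both $D(t_{j-1})$ and $D(t_j)$ lie in $O_n$. The indices $j$ for which they lie in the same connected component contribute at most $2^n\,\mathrm{Leb}(O_n)\le3|W_n|$ to $\Phi_{\mathbf t}(2^n)$. Since $D(t_j)$ is nondecreasing, there are at most $|W_n|$ indices for which they lie in different components. Therefore

$$\Phi_{\mathbf t}(2^n)\le g(2^n)+1+4|W_n|=O(g(2^n)).$$

For $2^n\le N<2^{n+1}$, we have $\Phi_{\mathbf t}(N)\le2\Phi_{\mathbf t}(2^n)=O(g(N))$. Proposition 2(a) now gives 2. $\square$

The quantity $\mathrm{Dim}(D)=\limsup_n\mathrm C(\lfloor2^nD\rfloor\mid n)/n$ is the effective packing dimension of $D$ (Athreya, Hitchcock, Lutz, and Mayordomo 2007). Applying Theorem 2 to $g(N)=\lceil N^\theta\rceil$ for rational $\theta>0$ identifies the optimal exponent.

**Corollary 1.** *For $\mathcal M$ as in Theorem 2, with the infimum taken over priors with computable posteriors,*

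$$\inf_\pi\ \limsup_{N\to\infty}\frac{\log(1+R_N(\pi))}{\log N}=\mathrm{Dim}(D).$$

Sublinear regret is always attainable, because $\Phi_{\mathbf t}(N)/N=\sum_j\min\{1/N,\Delta_j\}\to0$. When $D$ is random, no computable rate of convergence is attainable. We use Solovay's characterization of Martin-Löf randomness: if the sets $V_i$ are uniformly effectively open and $\sum_i\mathrm{Leb}(V_i)<\infty$, then a random real lies in only finitely many of them (see Downey and Hirschfeldt 2010).

**Theorem 3.** *Let $\mathcal M$ be as in Theorem 2, and suppose that $D$ is Martin-Löf random. Let $\pi$ have computable posteriors, and let $g$ be a computable function to the positive integers with $g(N)=o(N)$. Then $R_N(\pi)>g(N)$ for infinitely many $N$. If $g(N)/N\to0$ at a computable rate, then $R_N(\pi)>g(N)$ for all large $N$.*

Here "at a computable rate" means that $g(N)/N$ is bounded by a computable nonincreasing sequence of rationals tending to zero. This holds, for instance, whenever $g(N)/N$ is itself nonincreasing. The word "eventually" in the abstract and introduction needs this proviso; without it, we prove only "infinitely often".

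*Proof.* Take the schedule of Proposition 2(b) with $\alpha(N)=\lceil\sqrt N\rceil$. Let $V_N$ be the set of reals at distance less than $1/N$ from some $D(t_j)$, for $j\ge0$. These sets are uniformly effectively open, they shrink as $N$ grows, and they contain $D$. For some integer $c_1$ and all large $N$,

$$\mathrm{Leb}(V_N)\le\frac2N+\sum_j\min\Big\{\frac2N,\Delta_j\Big\}\le\frac{2+2\Phi_{\mathbf t}(N)}N\le c_1\frac{R_N(\pi)+\alpha(N)}N. \tag{15}$$

Compute $N_1<N_2<\cdots$ such that $c_1(g(N)+\alpha(N))/N\le2^{-i}$ at $N=N_i$. If $R_N(\pi)\le g(N)$ for all large $N$, then the sets $V_{N_i}$ have summable measures and all contain $D$. This contradicts randomness and proves the first claim.

Under the additional hypothesis, we can choose $N_i$ so that the same inequality holds for all $N\ge N_i$. Suppose that $R_N(\pi)\le g(N)$ for infinitely many $N$. Whenever a large such $N$ lies in $[N_i,N_{i+1})$, inequality (15) gives $\mathrm{Leb}(V_{N_{i+1}})\le2^{-i}$. Enumerate $V_{N_{i+1}}$ as a union of rational intervals, stopping if the measure would exceed $2^{-i}$. The resulting sets have summable measures, and infinitely many of them contain $D$. This is again a contradiction. $\square$

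It remains to see that such models exist, and that they can be easy to learn by other means.

**Example 1.** Let $\lambda$ be the uniform distribution, and let $\omega\in(0,1)$ be the limit of a computable increasing sequence of rationals. Then $\omega$ is the measure of a union of cylinders whose prefixes can be computably enumerated. Let $W$ consist of the minimal strings $w$ that extend a prefix enumerated within $|w|$ steps. The set $W$ is decidable and prefix-free, it does not contain the empty string, and $\sum_{w\in W}2^{-|w|}=\omega$.

Define $P_\omega$ by the following sampler. It outputs fair bits, with one exception: if the output so far is the string $0$, or is $1w$ for some $w\in W$, then the next bit is 1 with probability $3/4$. At most one digit is biased. So $P_\omega$ is computable, and its density takes values in $\{\frac12,1,\frac32\}$. For $\mathcal M=\{\lambda,P_\omega\}$,

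$$D=\mathrm{KL}(P_\omega\|\lambda)=\frac{1+\omega}2\Big(\frac34\log\frac32+\frac14\log\frac12\Big).$$

Now consider the prediction rule $q$ that keeps only the first two digits of each past observation. From these digits and equal prior weights, it computes posterior weights for $\lambda$ and $P_\omega$, and it predicts with the resulting mixture. This rule is computable.

The two laws of the first two digits have affinity $\frac12+\sqrt{1/32}+\sqrt{3/32}<0.983$. If $L$ is the likelihood ratio in favor of the wrong hypothesis after $k$ truncated observations, then that hypothesis has weight $L/(1+L)\le\sqrt L/2$. Its expected weight is therefore at most $0.983^k/2$. Both divergences between $\lambda$ and $P_\omega$ are below $0.144$. By convexity of $\mathrm{KL}$, for both $P\in\mathcal M$ and all $N$,

$$R_N(P,q)\le0.144\sum_{k\ge0}\frac{0.983^k}2<5.$$

Chaitin's halting probability $\Omega$ is the limit of a computable increasing sequence, and it is Martin-Löf random (Chaitin 1975). Nonconstant computable affine maps preserve randomness. Taking $\omega=\Omega$ therefore gives the following.

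**Corollary 2.** *There is a computable distribution $P_\Omega$, with density between $1/2$ and $3/2$ with respect to the uniform distribution $\lambda$, such that:*

*(a) a computable prediction rule has regret below 5 at both $\lambda$ and $P_\Omega$, for all $N$;*

*(b) for every prior $\pi$ with computable posteriors, $\max\{R_N(\lambda,\pi),R_N(P_\Omega,\pi)\}$ has no computable $o(N)$ upper bound, and it eventually exceeds $\varepsilon_NN$ for every computable sequence of rationals $\varepsilon_N\downarrow0$.*

Intermediate exponents occur as well. For each rational $\theta\in(0,1)$, Tadaki (2002) constructs a real $\omega$ of the required kind with $\mathrm{Dim}(\omega)=\theta$. By Corollary 1, the optimal exponent for $\{\lambda,P_\omega\}$ is then exactly $\theta$, although the rule $q$ still has bounded regret.

The obstruction in Corollary 2 is not a failure of continuity. Choose a noncomputable schedule with $D-D(t_j)\le2^{-j}$. The prior in the proof of Proposition 2(a) then has everywhere continuous posteriors and regret $O(\log N)$.

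Our theorems concern logarithmic loss, and we make no general claim for other losses. If, however, $\pi$ is concentrated on densities bounded below by a constant $c>0$, then the divergence of $\lambda$ or $P_\Omega$ from each predictive distribution is at most $3/(2c)$ times their total variation distance. For such priors, Corollary 2(b) also holds for cumulative expected total variation error.

## 6 Related work

Ackerman, Freer, and Roy (2019) exhibit particular computable distributions whose conditional distributions are not computable. Hoyrup, Rojas, and Weihrauch (2012) do the same for Radon–Nikodym derivatives. Placing information at a digit whose position is a halting time, as in Example 1, is a device familiar from this literature. Those results concern one specified object and leave open the possibility of replacing it. Corollary 2 applies to every prior, including nondominated priors and priors that give the model probability zero.

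Freer and Roy (2010) reduce the computability of posteriors to that of an exchangeable prediction rule, and mention Pólya trees as one class to which their result applies. Doksum (1974) characterizes tail-free priors by the property that the posterior at a given resolution depends on the data only at that resolution. Computability gives a much weaker form of this property (Lemma 2), and Theorem 1 shows that the weaker form is enough to compare regrets. We do not know whether the factor $\log N$ or the density bounds in that theorem can be removed.

Without computational constraints, Ryabko (2016b) shows that any predictor of finite-valued sequences is matched on any model, in asymptotic average logarithmic loss, by a Bayesian mixture. Ryabko (2016a) shows that priors concentrated on the model can have linear regret when the data come from outside it. Our lower bounds hold for correctly specified models with as few as two elements. Hasrati and Ben-David (2023) study the effect of computability on mistake bounds in online classification, and Huttegger, Walsh, and Zaffora Blando (2025) study effective forms of Bayesian consistency and inconsistency.

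Several of our tools are standard. Bounds of the form (4) appear in Haussler and Opper (1997) and Barron (1999). The averaging over cut points in Proposition 1 is an energy increment argument of the kind used for ergodic averages by Avigad, Gerhardy, and Towsner (2010). Relations between the increments of an increasing approximation and the complexity of its limit, like those in the proof of Theorem 2, were studied by Tadaki (2009). The new step is Proposition 1, which connects these tools to an arbitrary prior with computable posteriors.

Finally, the weights used by the rule in Example 1 form a martingale under that rule's own predictions. The rule therefore generates a conditionally identically distributed sequence (Berti, Pratelli, and Rigo 2004), and it defines a martingale posterior in the sense of Fong, Holmes, and Walker (2023). Relaxing exchangeability in this way is often motivated by convenience. Corollary 2 shows that, among computable rules, it can reduce the regret from nearly linear to bounded.

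## References

N. L. Ackerman, C. E. Freer, and D. M. Roy. On the computability of conditional probability. *J. ACM*, 66(3), 2019.

K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.*, 37(3):671–705, 2007.

J. Avigad, P. Gerhardy, and H. Towsner. Local stability of ergodic averages. *Trans. Amer. Math. Soc.*, 362(1):261–288, 2010.

A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, pages 27–52. Oxford Univ. Press, 1999.

P. Berti, L. Pratelli, and P. Rigo. Limit theorems for a class of identically distributed random variables. *Ann. Probab.*, 32(3):2029–2052, 2004.

G. J. Chaitin. A theory of program size formally identical to information theory. *J. ACM*, 22(3):329–340, 1975.

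K. Doksum. Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.*, 2(2):183–201, 1974.

R. G. Downey and D. R. Hirschfeldt. *Algorithmic randomness and complexity*. Springer, New York, 2010.

J. Fabius. Asymptotic behavior of Bayes' estimates. *Ann. Math. Statist.*, 35(2):846–856, 1964.

E. Fong, C. Holmes, and S. G. Walker. Martingale posterior distributions. *J. R. Stat. Soc. Ser. B*, 85(5):1357–1391, 2023.

D. A. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.*, 34(4):1386–1403, 1963.

C. E. Freer and D. M. Roy. Posterior distributions are computable from predictive distributions. In *Proc. of the 13th Int. Conf. on Artificial Intelligence and Statistics*, JMLR W&CP 9, 2010.

N. Hasrati and S. Ben-David. On computable online learning. arXiv:2302.04357, 2023.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25(6):2451–2492, 1997.

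M. Hoyrup, C. Rojas, and K. Weihrauch. Computability of the Radon–Nikodym derivative. *Computability*, 1(1):3–13, 2012.

S. M. Huttegger, S. Walsh, and F. Zaffora Blando. Schnorr randomness and effective Bayesian consistency and inconsistency. arXiv:2501.11210, 2025.

D. Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016a.

D. Ryabko. Universality of Bayesian mixture predictors. arXiv:1610.08249, 2016b.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8(1):171–176, 1958.

K. Tadaki. A generalization of Chaitin's halting probability Ω and halting self-similar sets. *Hokkaido Math. J.*, 31(1):219–253, 2002.

K. Tadaki. Partial randomness and dimension of recursively enumerable reals. In *Proc. of the 34th Int. Symp. on Mathematical Foundations of Computer Science*. Springer, 2009.

A. Wald. *Statistical decision functions*. Wiley, New York, 1950.
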